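# A Short Proof of the Approximation Guarantee for Vector Scheduling with Submodular Penalties on Parallel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ jobs, each with a nonnegative $d$-dimensional load vector, and $m$ identical machines. Every job is assigned to a machine or rejected. The cost is the largest load of a machine in any dimension plus a nonnegative submodular penalty on the rejected set, given by a value oracle. Cheng and Wang obtained a combinatorial $(2-1/m)\min\{r,d\}$-approximation algorithm, where $r$ is the largest ratio between two components of the same job. We give a short proof of this guarantee from one observation: Graham's upper bound for list scheduling is itself submodular, so its sum with the penalty can be minimized exactly. The resulting algorithm needs one submodular minimization instead of $n+1$, and its ratio is at most $\min\{r,d\}+1-1/m$. We also recover the ratio $(2-1/m)\min\{r,d\}$ for Cheng and Wang's own algorithm.

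## 1. Introduction

Worst-case analysis of scheduling on $m$ identical machines goes back to Graham [1]. His list scheduling (LS) rule puts each job on a currently least loaded machine and approximates the minimum makespan within $2-1/m$. Bartal et al. [2] obtained the same ratio when jobs may be rejected at additive penalties. Chekuri and Khanna [3] studied vector scheduling, in which a job loads its machine in $d$ dimensions at once.

For submodular penalties, Liu and Li [4] achieved the ratio $2-1/m$ when $d=1$. Liu et al. [5] gave a combinatorial $\min\{r,d\}$-approximation algorithm when $m=1$, where $r$ is the largest ratio between two components of one job. Cheng and Wang [6, Theorem 4] generalized both results by showing that their GLS algorithm has ratio $(2-1/m)\min\{r,d\}$.

The proof in [6] is the only earlier proof of this theorem known to us. It builds one of two auxiliary scalar instances, according to whether $r\le d$. Following [4], it tries every choice of the largest accepted job and solves a submodular minimization problem for each. It then compares the best candidate with the auxiliary optimum, and the auxiliary optimum with the true one, separately in the two cases. Quoting the theorem of [4] would shorten this argument, but only by moving its central step into a citation.

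We instead choose the rejected set by minimizing Graham's bound plus the penalty. This function is submodular, so there is no largest job to guess. The analysis is one chain of inequalities, with no auxiliary optimum and no case distinction. For any nonnegative submodular penalty given by a value oracle, it yields the ratio

$$\min\{r,d\}+1-\frac1m\ \le\ \Bigl(2-\frac1m\Bigr)\min\{r,d\}$$

(Theorem 4). Since the theorem in [6] names a particular algorithm, we also derive that exact statement (Theorem 5). The only result used without proof is polynomial-time submodular minimization. It enters only the running time, and the earlier algorithm needs it too.

The ingredients are classical. The list scheduling bound is Graham's. The largest component and the average load are the standard lower bounds in vector scheduling, where they are known to give the ratio $d+1$ without rejection; see [3] and its references. The factor $\min\{r,d\}$ comes from [5]. The maximum weight in a set is a standard submodular function, namely the cost function of the airport game [7]. Related estimates of the makespan as a function of the job set are used in cost sharing [8, 9]. Our contribution is to combine these facts so that the enumeration and the comparison of instances become unnecessary.

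Section 2 states the problem and proves the submodularity lemma. Section 3 contains the algorithms and their analysis, and Section 4 concludes.

## 2. Preliminaries

**Definition 1.** A real-valued function $f$ on the subsets of a finite set $J$ is *submodular* if

$$f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)\qquad\text{for all }X,Y\subseteq J.$$

Given a value oracle for a submodular $f$, a set minimizing $f$ can be found by a combinatorial algorithm whose number of oracle calls and arithmetic operations is polynomial in $|J|$ [10, 11].

An instance of *vector scheduling with submodular penalties on parallel machines* (VSSP-PM) consists of $m$ identical machines, a job set $J=\{1,\dots,n\}$, a nonnegative vector $(p_j^1,\dots,p_j^d)$ for each job $j$, and a value oracle for a submodular function $\pi:2^J\to\mathbb R_{\ge0}$. We assume neither that $\pi$ is monotone nor that $\pi(\varnothing)=0$.

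A *schedule* is a partition $\sigma=(A_1,\dots,A_m,R)$ of $J$, with empty parts allowed. Machine $i$ receives $A_i$, and $R$ is rejected. The *cost* of $\sigma$ is

$$L(\sigma)+\pi(R),\qquad\text{where }L(\sigma)=\max_{i,k}\sum_{j\in A_i}p_j^k.$$

Fix an optimal schedule $\sigma^*=(A_1^*,\dots,A_m^*,R^*)$, and write $A^*=J\setminus R^*$, $L^*=L(\sigma^*)$ and $\mathrm{OPT}=L^*+\pi(R^*)$. Let

$$r=\max_{j\in J}\frac{\max_k p_j^k}{\min_k p_j^k},\qquad \rho=\min\{r,d\}\ge1,$$

with $r=+\infty$ if some component is zero.

Given sizes $q_j\ge0$ for $j\in J$, put $q(A)=\sum_{j\in A}q_j$ and $q_{\max}(A)=\max_{j\in A}q_j$, with $q_{\max}(\varnothing)=0$. *Graham's bound* is the set function

$$G_q(A)=\frac1m\,q(A)+\Bigl(1-\frac1m\Bigr)q_{\max}(A).$$

**Lemma 2.** *For any nonnegative sizes $q$, the function $R\mapsto G_q(J\setminus R)+\pi(R)$ is submodular.*

*Proof.* Of the two numbers $q_{\max}(X)$ and $q_{\max}(Y)$, the larger equals $q_{\max}(X\cup Y)$ and the smaller is at least $q_{\max}(X\cap Y)$. So $q_{\max}$ is submodular, as is the additive function $q(\cdot)$. Submodularity is preserved by nonnegative linear combinations. It is also preserved by complementing the argument, which only exchanges unions and intersections. □

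## 3. Approximation Algorithms for the VSSP-PM Problem

We first recall why $G_q$ bounds the loads of a list schedule. We then prove the approximation guarantee, and finally treat the GLS algorithm.

### 3.1. Overview of the Algorithm in Reference [1]

Given $A\subseteq J$ and sizes $q$, the LS algorithm takes the jobs of $A$ in any order and puts each on a machine whose current total size is smallest.

**Lemma 3** (see [1]). *For any nonnegative sizes $q$, the partition $A_1,\dots,A_m$ of $A$ produced by LS satisfies $q(A_i)\le G_q(A)$ for every $i$.*

*Proof.* We may assume $A_i\ne\varnothing$. Let $j$ be the last job put on machine $i$. That machine was least loaded just before receiving $j$, so $q(A_i)\le (q(A)-q_j)/m+q_j\le G_q(A)$. □

### 3.2. VSSP-PM Problem

> **Algorithm 1: Minimizing Graham's bound.**
>
> **Input:** A VSSP-PM instance. **Output:** A schedule $\sigma=(A_1,\dots,A_m,R)$.
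>
> (1) Set $q_j=\max_k p_j^k$ for each job $j$.
>
> (2) Reject a set $R\subseteq J$ that minimizes $G_q(J\setminus R)+\pi(R)$.
>
> (3) Assign the jobs of $J\setminus R$ by LS with sizes $q$.

By Lemma 2, Step 2 is a single submodular minimization. The algorithm is therefore combinatorial and runs in polynomial time.

**Theorem 4.** *On every VSSP-PM instance, Algorithm 1 returns a schedule of cost at most*

$$\Bigl(\rho+1-\frac1m\Bigr)\mathrm{OPT}\ \le\ \Bigl(2-\frac1m\Bigr)\min\{r,d\}\cdot\mathrm{OPT}.$$

*Proof.* The largest component of a job is at most $d$ times the mean of its components. It is also at most $r$ times the smallest component (for finite $r$), and hence at most $r$ times the mean. Thus $q_j\le\frac{\rho}{d}\sum_k p_j^k$. Each of the $md$ loads in $\sigma^*$ is at most $L^*$, so $q_{\max}(A^*)\le L^*$ and

$$q(A^*)\le\frac{\rho}{d}\sum_{i=1}^m\sum_{k=1}^d\ \sum_{j\in A_i^*}p_j^k\le\rho\,mL^*. \tag{1}$$

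Using in turn $p_j^k\le q_j$, Lemma 3, the choice of $R$, and these two bounds, we get

$$
\begin{aligned}
L(\sigma)+\pi(R)&\le\max_i q(A_i)+\pi(R)\\
&\le G_q(J\setminus R)+\pi(R)\\
&\le G_q(A^*)+\pi(R^*)\\
&\le\Bigl(\rho+1-\frac1m\Bigr)L^*+\pi(R^*).
\end{aligned}
$$

Both stated inequalities follow, since $\rho\ge1$ and $\pi(R^*)\ge0$. □

Submodular minimization cannot be avoided in a result of this strength. Take $m=d=1$, unit jobs, and $\pi(R)=f(R)+|R|$ for any nonnegative submodular $f$. Rejecting $R$ then gives cost $n+f(R)$, and the promised ratio is $1$. Any algorithm with this guarantee must therefore minimize $f$ exactly.

### 3.3. The Algorithm in Reference [6]

The proof of the approximation guarantee is now complete. This subsection shows that the original ratio also holds for the original algorithm, which we restate in our notation with its subroutine from [4] written out.

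> **Algorithm 2: The GLS algorithm of Cheng and Wang [6].**
>
> **Input:** A VSSP-PM instance. **Output:** A schedule $\sigma=(A_1,\dots,A_m,R)$.
>
> (1) Set $s_j=\min_k p_j^k$ if $r\le d$, and $s_j=\sum_k p_j^k$ otherwise. Number the jobs so that $s_1\le\dots\le s_n$.
>
> (2) For $t=0,\dots,n$, let $R^t$ minimize $s(J\setminus S)/m+\pi(S)$ over $\{t+1,\dots,n\}\subseteq S\subseteq J$. Partition $J\setminus R^t$ into $A_1^t,\dots,A_m^t$ by LS with sizes $s$.
>
> (3) Return a schedule $(A_1^t,\dots,A_m^t,R^t)$ with the least score $V_t=\max_i s(A_i^t)+\pi(R^t)$.

Round $t$ is a submodular minimization over the subsets of $\{1,\dots,t\}$, so this algorithm also runs in polynomial time. We examine the same kind of round as in [6], the one indexed by a largest accepted job. However, we take that job directly from $\sigma^*$, so again no auxiliary optimum is needed.

**Theorem 5** ([6, Theorem 4]). *On every VSSP-PM instance, Algorithm 2 returns a schedule of cost at most $(2-1/m)\min\{r,d\}\cdot\mathrm{OPT}$.*

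*Proof.* Let $c=r$ if $r\le d$ and $c=1$ otherwise, and now put $q_j=cs_j$. Then $1\le c\le\rho$ and

$$\max_k p_j^k\le q_j\le\frac{\rho}{d}\sum_k p_j^k. \tag{2}$$

Indeed, for the components of job $j$, this reads $\max\le r\cdot\min\le r\cdot\text{mean}$ if $r\le d$, and $\max\le\text{sum}\le\text{sum}$ otherwise. The right inequality in (2) gives (1) as before, and also $q_{\max}(A^*)\le\rho L^*$.

Let $t=\max(A^*\cup\{0\})$. The set $R^*$ is feasible in round $t$, and $s_{\max}(J\setminus R^t)\le s_{\max}(A^*)$ because $J\setminus R^t\subseteq\{1,\dots,t\}$. Lemma 3 and the choice of $R^t$ therefore give

$$V_t\le G_s(J\setminus R^t)+\pi(R^t)\le G_s(A^*)+\pi(R^*).$$

By the left inequality in (2), together with $c\ge1$ and $\pi\ge0$, the returned schedule costs at most $c$ times its score. That score is at most $V_t$, so

$$
\begin{aligned}
L(\sigma)+\pi(R)&\le cV_t\le G_q(A^*)+c\,\pi(R^*)\\
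&\le\Bigl(2-\frac1m\Bigr)\rho L^*+\rho\,\pi(R^*)\le\Bigl(2-\frac1m\Bigr)\rho\cdot\mathrm{OPT}.\qquad\square
\end{aligned}
$$

## 4. Conclusions

The approximation guarantee for the VSSP-PM problem follows from the submodularity of Graham's bound and one averaging inequality. A single submodular minimization followed by list scheduling achieves the ratio $\min\{r,d\}+1-1/m$. This equals the ratio of [4] when $d=1$ and that of the combinatorial algorithm of [5] when $m=1$. It is strictly below the ratio of [6] when $m>1$ and $\min\{r,d\}>1$. The improved ratio is proved for Algorithm 1 only; for the GLS algorithm we recover the original one.

It would be interesting to find other scheduling heuristics whose cost has a good submodular upper bound, since the same argument would extend them to submodular penalties.
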